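# The Price of an Unknown Template in Joint Inference for Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function with $M$ stationary points can be viewed as a template composed with a warp of the axis. The finite-sample theory available for this representation treats the template as known. We determine what it costs not to know it, for equispaced data with Gaussian errors of known variance. We construct a joint confidence set for the stationary points that is valid at every sample size, for every function with $M$ of them. At each function whose stationary points are separated, we compare this set with oracles that know the function up to a diffeomorphism close to the identity, provided the oracles locate all $M$ points to within a small constant. If the two sides of each extremum have comparable widths, the set is as narrow as the error of the best oracle *point estimator*, up to constant factors in width and noise variance. At quadratic extrema this gives expected width $O(n^{-1/5})$, with no logarithm. For extrema of arbitrary shape, the set matches the best honest oracle interval at the cost of a factor of order $\sqrt{\log n}$ in noise variance. This order cannot be improved, already for $M=1$.

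## 1 Introduction

Shape constraints let a scientist state what is known about a curve without committing to a degree of smoothness. Knowing how many times the curve changes direction is among the weakest such constraints. It is also a natural one when the turning points are the object of study, as with the latencies of peaks and troughs in event-related potentials.

We consider the regression model
$$
Y_i=f(i/n)+\epsilon_i,\qquad \epsilon_i\overset{i.i.d.}{\sim}N(0,\sigma^2),\qquad i=1,\dots,n, \tag{1}
$$
where $\sigma$ is known and $f$ has a known number $M$ of stationary points $b_1<\dots<b_M$. We seek a confidence set for $(b_1,\dots,b_M)$ that is *honest*, meaning valid for every such $f$, and as small as the particular $f$ allows.

Wheeler et al. (2017) and Li et al. (2024) developed Bayesian methods for these locations, based on splines and Gaussian processes respectively. Price, Pati and Ning (2025) write $f=g\circ\gamma$, with $g$ a template and $\gamma$ a diffeomorphism, and derive joint normal approximations for the stationary points. Their theory fixes $g$ and takes $\gamma$ from a family of finite or slowly growing dimension. They leave finite-sample theory for an unknown template open.

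A second line of work obtains honesty from multiscale tests (Davies and Kovac, 2001; Dümbgen and Spokoiny, 2001; Davies et al., 2009). These methods control the noise simultaneously over the whole domain, and at a quadratic extremum they give accuracy $(\log n/n)^{1/5}$. Logarithmic factors also appear in the rates of Shoung and Zhang (2001) for the least squares mode, and in the finite-sample sets of Paul and Kuchibhotla (2025) for the mode of a distribution.

More is known under convexity. Doss and Wellner (2019) and Deng et al. (2023) obtain asymptotically pivotal inference for a mode. Closest to our aim, Cai, Chen and Zhu (2024) construct intervals for the minimizer of a convex function that are optimal up to constants at every convex function. Their benchmark is a procedure tailored to the exact true function. Without convexity this benchmark is out of reach, because confirming a narrow spike at a given place is much easier than finding it.

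The template–diffeomorphism representation suggests a replacement. We tell an oracle the template and withhold only a warp satisfying $|\gamma'-1|\le\eta$, for an arbitrarily small fixed $\eta$. Our confidence set uses neither the template nor any smoothness index, and it is honest for every $n$. For functions with separated stationary points that the oracle locates to within a small constant, we prove the following.

1. If each extremum is *balanced*, meaning that its two sides have comparable widths at every height near the top, then the set is as narrow as the error of the best oracle estimator, up to constant factors in width and noise variance. The optimal accuracy is expressed by an explicit maximal function of local oscillations.
2. Without balance, the set is as narrow, up to a constant, as the best honest oracle interval based on data with $C\sqrt{\log n}$ times the noise variance.
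3. The order $\sqrt{\log n}$ is sharp. With a small multiple of it, an oracle can achieve length $n^{-1/2}$ at a function where a given honest procedure has length at least $0.3$.

Several ingredients are borrowed. Competing with an oracle that knows the truth up to a transformation follows Orlitsky and Suresh (2015), who use permutations. Tracking a feature through scales goes back to Mallat and Hwang (1992), and a constant penalty per node is familiar from tree pruning (Donoho, 1997). We split Gaussian data by adding noise, as in Nemirovski (2000). The lower bounds use the second moment method (Ingster and Suslina, 2003; Baraud, 2002), and one is related to path detection in trees (Arias-Castro et al., 2008).

Section 2 defines the oracles and constructs the confidence set. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs of the theorems and lemmas are in the Supplementary Materials.

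## 2 Stationary Point Inference without a Template

We describe the function class in Section 2.1, the oracles in Section 2.2, and the procedure in Section 2.3.

### 2.1 Model Setup

**Definition 1.** The class $\mathcal F_M$ consists of the differentiable functions on $[0,1]$ whose derivative has exactly $M$ zeros $b_1(f)<\dots<b_M(f)$ in $(0,1)$, each a strict local extremum. Put $b_0=0$ and $b_{M+1}=1$. We write $f\in\mathcal F_M(\Delta)$ if $b_{k+1}-b_k\ge\Delta$ for $0\le k\le M$.

**Definition 2 (Balance).** For $\Lambda\ge1$, a function $f\in\mathcal F_M(\Delta)$ is $\Lambda$-balanced if
$$
|f(b_k+u)-f(b_k)|\le|f(b_k-\Lambda u)-f(b_k)|\qquad\text{for }1\le k\le M,\ |u|\le\Delta/\Lambda .
$$

An extremum that is locally symmetric satisfies this condition for some $\Lambda$, however irregular its profile. So does any bi-Lipschitz warp of it, and so does any extremum with $|f(b_k+u)-f(b_k)|\asymp|u|^s$.

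### 2.2 Oracles that Know the Template

Fix $0<\eta\le1/2$. Let $\Gamma_\eta$ be the set of smooth increasing diffeomorphisms of $[0,1]$ with $\|\gamma'-1\|_\infty\le\eta$. An *honest interval* for $b_k$ is a possibly randomized interval that covers $b_k(\tilde f)$ with probability at least $0.9$ under every $\tilde f\in\mathcal F_M$.

**Definition 3 (Oracle Accuracies).** Consider model (1) with noise variance $v$.

- $r_k^{\rm est}(f,v)$ is the infimum of those $r\ge1/n$ for which some estimator lies within $r$ of $b_k(f\circ\gamma)$ with probability at least $2/3$ under every $f\circ\gamma$, $\gamma\in\Gamma_\eta$.
- $r_k^{\rm ci}(f,v)$ is the infimum of those $r\ge1/n$ for which some honest interval for $b_k$ has length at most $r$ with probability at least $0.9$ under every $f\circ\gamma$, $\gamma\in\Gamma_\eta$.

The estimator and the interval may both depend on $f$. Taking the midpoint of the interval shows that $r_k^{\rm est}\le r_k^{\rm ci}$. Comparing a procedure at variance $\sigma^2$ with an oracle at variance $H\sigma^2$ amounts to giving the procedure $H$ times as many replicates.

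### 2.3 The Joint Confidence Set

We measure position in index units, so that $t\in[0,n]$ stands for $t/n$. Draw independent $\xi^1,\xi^2,\xi^3\sim N(0,I_n)$, with average $\bar\xi$, and put $y^a=Y/(\sqrt3\sigma)+\xi^a-\bar\xi$. Then $y^1,y^2,y^3$ are independent $N(\theta,I_n)$ vectors, where $\theta_i=f(i/n)/(\sqrt3\sigma)$.

We use the following objects.

- A *cell* of level $l\ge0$ is a set $I=\{(p-1)2^l+1,\dots,p2^l\}\subset\{1,\dots,n\}$. We put $y(I)=2^{-l/2}\sum_{i\in I}y_i$.
- A *block* of level $l$ consists of 16 consecutive cells of that level. Its *span* is their convex hull. Its *reach* is the span extended by $16\cdot2^l$ on each side and intersected with $[0,n]$.
- A *chain* $\pi$ is a sequence of $|\pi|$ blocks whose levels decrease by one at each step and whose consecutive spans intersect. A *tail* is a nonempty final segment of a chain.

Reaches are nested along a chain. The reach of a chain is that of its first block.

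For a block $B$, let $q_y^+(B)$ be the maximum of $y(I')-y(I)$ over cells $I,I'$ of $B$, with $I'$ equal to or to the right of $I$. Put
$$
q^-_y=q^+_{-y},\qquad q_y^0=\min(q^+_y,q^-_y),\qquad Q_y^\bullet(\pi)=\sum_{B\in\pi}q_y^\bullet(B)^2\quad(\bullet\in\{+,-,0\}).
$$
These quantities measure evidence of a rise, of a fall, and of both. If $q^0_\theta(B)>0$, then the span of $B$ contains a stationary point.

Let $A=5120$ and $L=\lceil\sqrt{\log_2n}\rceil$, and fix $\alpha\in(0,1)$. We build a family $\mathcal J$ of intervals, taking every block in turn as the *root*. For a root of level $j$, put
$$
\alpha_0=\alpha4^j/n^2,\qquad x_0=\log(1/\alpha_0),\qquad x_1=x_0+7L .
$$

**Step 1 (Follow and confirm a peak).** Let $\hat\pi$ maximize $Q^0_{y^1}(\pi)-24A|\pi|$ over the chains starting at the root. For each tail $\pi'$ of $\hat\pi$ with $Q^0_{y^2}(\pi')>A(2|\pi'|+x_0)$, add the reach of $\pi'$ to $\mathcal J$.

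The remaining steps are needed only for unbalanced extrema. To *scan* a block $B$ with $y$, consider every chain $\pi$ starting at $B$ and every tail $\pi'$ of $\pi$. Report the reach of $\pi'$ as a *rise* if $Q_y^+(\pi')>A(6|\pi|+x_1)$, and as a *fall* if $Q_y^-(\pi')$ exceeds the same threshold. The *anchors* of a family of reports are the largest left endpoint of a rise and the smallest right endpoint of a fall, when they exist.

**Step 2 (List candidates).** Start a list with the root. Scan each listed block of level $l\ge L$ with $y^1$. Add to the list all blocks of level $l-L$ whose span is within distance $32\cdot2^{l-L}$ of an anchor of that scan, and repeat for the new blocks. Each block produces at most 160 others, so the list has at most $2\cdot160^L\le e^{6L}$ members.

**Step 3 (Confirm rises and falls).** Scan every listed block with $y^2$, and keep the reports that lie inside the reach of the root.

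**Step 4 (Pool weak evidence).** Let $\ell$ be the largest left endpoint of a rise kept in Step 3, if there is one. Let $\bar y_l$ be the average of $y^3$ over $E_l=\{\ell+2^l,\dots,\ell+2^{l+1}-1\}$. Whenever $E_{l+3}\subset\{1,\dots,n\}$, put
$$
z_l=(\bar y_l-\bar y_{l+3})/\sqrt{2^{-l}+2^{-l-3}} .
$$
Report $[\ell,\ell+2^{p+4}-1]$ as a fall if, for some $0\le i\le p$,
$$
\sum_{l=i}^p\{(z_l)_+^2-1/2\}>7L/\sqrt{\alpha_0}. \tag{2}
$$
Apply the mirror image of this test to the left of the other anchor of Step 3, reporting rises. For each rise and each fall obtained in Steps 3 and 4, add their convex hull to $\mathcal J$.

Repeat Steps 2–4 with every $y^a$ replaced by $-y^a$. Finally, define
$$
\mathcal C=\{0<t_1<\dots<t_M<1:\ \text{every interval of }\mathcal J\text{ contains some }nt_k\}.
$$
If $\mathcal J$ contains $M$ disjoint intervals, then $nt_k$ must lie in the $k$-th of them. This is how knowledge of $M$ labels the extrema. Step 1 can be carried out for all roots in $O(n\log n)$ operations by dynamic programming.

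## 3 Non-Asymptotic Analysis

Coverage requires neither separation nor balance.

**Theorem 1.** *For all $n$, $M$ and $f\in\mathcal F_M$,*
$$
\mathbb P_f\{(b_1,\dots,b_M)\in\mathcal C\}\ge1-\alpha .
$$

The proof uses only the ordering of the design points, so it also applies conditionally on a random design without ties. The results on width use the equispaced design, and we assume throughout that $n\Delta\ge64$.

### 3.1 Finite Sample Theory for Balanced Templates

Let $f\in\mathcal F_M(\Delta)$, and let $J$ be the largest integer with $64\cdot2^J\le n\Delta$. The $l$-th *annulus* around $b_k$ is $\{x:2^l\le n|x-b_k|\le2^{l+1}\}$. For $l=0$ we also include the design points with $n|x-b_k|<1$. Define
$$
e_l=\frac{2^l}{\sigma^2}\,(\text{oscillation of $f$ on the $l$-th annulus})^2,\qquad
V_k(j)=\max_{0\le i\le j}\frac{e_i+\dots+e_j}{j-i+1}.
$$

**Definition 4 (Resolution).** Let $j_k(\lambda)$ be the least $j\in\{0,\dots,J+1\}$ such that $V_k(j')\ge\lambda$ for all $j\le j'\le J$. The resolution of $b_k$ at level $\lambda$ is $\varrho_k(\lambda)=2^{j_k(\lambda)}/n$.

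Each halving of the uncertainty about $b_k$ requires a constant amount of signal energy. The maximum in $V_k$ allows a weak scale to borrow energy from finer ones. Our first result on width shows that the requirement applies to the oracle too.

**Theorem 2.** *There is $c_0>0$, depending only on $\eta$, such that for every $f\in\mathcal F_M(\Delta)$, every $k$ and every $H>0$,*
$$
r_k^{\rm est}(f,H\sigma^2)\ge\frac{\eta}{16}\,\varrho_k(c_0H).
$$

The confidence set attains this resolution at balanced functions.

**Theorem 3.** *There are $c,C>0$, depending only on $\Lambda$, with the following property. Let $f\in\mathcal F_M(\Delta)$ be $\Lambda$-balanced, let $\beta\in(0,1)$, and put $\lambda=C\log\{1/(\alpha\beta\Delta)\}$. If $\max_k\varrho_k(\lambda)\le c\Delta$, then with probability at least $1-\beta$,*
$$
\mathcal C\subset\prod_{k=1}^M\big[b_k-C\varrho_k(\lambda),\ b_k+C\varrho_k(\lambda)\big].
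$$
*In particular, let $r_k=r_k^{\rm est}(f,\lambda\sigma^2/c_0)$. If $\max_kr_k\le c\eta\Delta/16$, then the inclusion holds with half-widths $16Cr_k/\eta$.*

None of the constants depends on $n$ or on the profiles of the extrema, and $f$ may vary with $n$. The oracle here is not required to be honest. For balanced functions, honesty and ignorance of the template together cost only constant factors.

### 3.2 Finite Sample Bounds for Arbitrary Templates

**Theorem 4.** *For $\beta\in(0,1)$ there are $c,C>0$, depending only on $\alpha,\beta,\eta,\Delta$, with the following property. For $f\in\mathcal F_M(\Delta)$, put*
$$
r_k=r_k^{\rm ci}\big(f,\ C\sqrt{\log n}\,\sigma^2\big).
$$
*If $\max_kr_k\le c$, then with probability at least $1-\beta$,*
$$
\mathcal C\subset\prod_{k=1}^M[b_k-Cr_k,\ b_k+Cr_k].
$$

The smallness condition keeps the $M$ intervals apart. It can be dropped if every half-width is replaced by $\max(C,1/c)\max_kr_k$.

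**Theorem 5.** *There are universal constants $c>0$ and $n_0$ such that the following holds for $M=1$ and $n\ge n_0$. For every honest interval at noise variance $\sigma^2$, there is $f\in\mathcal F_1(1/3)$ with*
$$
r_1^{\rm ci}\big(f,\ c\sqrt{\log n}\,\sigma^2\big)\le n^{-1/2},
$$
*under which the interval has length at least $0.3$ with probability at least $2/3$.*

Thus the variance factor in Theorem 4 has the right order, and the oracle comparison in Theorem 3 fails without balance. The difficult templates have a cliff on one side of the peak and a few faint steps on the other. The cliff shows every procedure where to look, but only the oracle knows at which scales the steps occur.

### 3.3 Auxiliary Results

For one copy $y=\theta+\zeta$ and a chain $\pi$, put $\nu(\pi)=2\sum_{B\in\pi}\sum_{I\in B}\zeta(I)^2$. Call a block *$x$-quiet* if $\nu(\pi)\le A(6|\pi|+x)$ for every chain starting at it.

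**Lemma 1.** *For every chain, $|Q_y^\bullet(\pi)^{1/2}-Q^\bullet_\theta(\pi)^{1/2}|\le\nu(\pi)^{1/2}$. For $x\ge0$, a fixed chain satisfies $\mathbb P\{\nu(\pi)>A(|\pi|+x)\}\le e^{-x}$, and a fixed block is $x$-quiet with probability at least $1-e^{-x}$.*

The other two lemmas concern a single stationary point of $f\in\mathcal F_M(\Delta)$. Changing signs if necessary, assume that $b_k$ is a maximum. Put
$$
m=nb_k,\qquad F(u)=f(b_k+u/n)/(\sqrt3\sigma),\qquad V=V_k .
$$
Let $o_l$ be the oscillation of $F$ on the $l$-th annulus, so that $e_l=3\cdot2^lo_l^2$. Call $(m-n\Delta,m+n\Delta)$ the *window*. Let $h_l$ be the $(2^{l+1}-1)$-th largest of the $\theta_i$ in the window, with $h_l=h_0$ for $l<0$.

For $0\le l\le J$, fix a block $B_l$ of level $l$ that contains all integers within $7\cdot2^l$ of $m$. We call a chain of the form $(B_j,B_{j-1},\dots,B_i)$ *canonical*. The reach of $B_l$ lies within $32\cdot2^l$ of $m$, and hence in the window.

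**Lemma 2.** *For $0\le l\le J$:*

*(i) $q_\theta^\pm(B_l)\ge2^{l/2}\{h_l-F(\mp2^{l+2})\}\ge2^{l/2}(h_l-h_{l+1})$.*

*(ii) $\max F(\pm2^l)\le h_{l-1}$ and $o_l\le h_{l-1}-\min F(\pm2^{l+1})$.*

*(iii) Some canonical chain $\pi$ from $B_l$ has $\max\{Q^+_\theta(\pi),Q_\theta^-(\pi)\}\ge V(l)|\pi|/36$.*

The last lemma shows that when $V(j)$ is small, a random warp hides the entire top of the peak.

**Lemma 3.** *There is $c_0=c_0(\eta)>0$ with the following property. Let $j\le J$ and $R=2^{j+1}\ge16/\eta$, and suppose that $V(j)<c_0H$. Obtain $F^0$ from $F$ by replacing its values on $(-R,R)$ with $\max F(\pm R)$, and let $\theta^0$ be the corresponding modification of $\theta$.*

*For each sign there is a finitely supported prior on $\Gamma_\eta$ under which*
$$
\eta R/8\le\pm\{nb_k(f\circ\gamma)-m\}\le\eta R/4 .
$$
*At noise variance $H\sigma^2$, the resulting mixture law of the data is within total variation $0.1$ of the law corresponding to $\theta^0$.*

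## 4 Examples

**Corollary 1.** *Fix $\alpha$, $\eta$, $\sigma$ and $f\in\mathcal F_M$, and suppose that $|f(b_k+u)-f(b_k)|\asymp|u|^{s_k}$ as $u\to0$, for each $k$. Then the $k$-th projection of $\mathcal C$ has expected diameter $O(n^{-1/(2s_k+1)})$, while $r_k^{\rm est}(f,\sigma^2)\gtrsim n^{-1/(2s_k+1)}$.*

*Proof.* Let $\Delta$ be the smallest gap. By continuity and strict monotonicity, $c|u|^{s_k}\le|f(b_k+u)-f(b_k)|\le C|u|^{s_k}$ for $|u|\le\Delta$. Hence $f$ is balanced.

Choose an integer $a$ with $C2^{-as_k}\le c/2$. For $a\le j\le J$, the oscillations of $f$ on annuli $j-a,\dots,j$ sum to at least $(c/2)(2^j/n)^{s_k}$. Therefore $V_k(j)\gtrsim n(2^j/n)^{2s_k+1}$. The reverse inequality holds for all $j\le J$. It follows that $\varrho_k(\lambda)\asymp(\lambda/n)^{1/(2s_k+1)}$ for $c_0\le\lambda\le c'n$.

Theorem 2 now gives the lower bound. For the upper bound, apply Theorem 3 with $\beta=e^{-t}$ for $1\le t\le c''n$, and integrate, using that the diameter is at most one. ∎

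The theory also covers peaks whose evidence is spread across scales. Let $M=1$ and $f(1/2+u)=a\sigma(n|u|)^{-1/2}$ for $|u|\ge1/n$, completed by a smooth symmetric cap of height at most $2a\sigma$. Then $e_l\ge a^2/12$ for every $l$. When $a$ is a large constant, Theorem 3 gives width $O(1/n)$. Yet the average over any interval, of any length $h$, has signal-to-noise ratio $O(a)$. At fine scales this is far below the threshold $\sqrt{2\log(1/h)}$ of a global multiscale test.

## 5 Conclusion

Small diffeomorphisms supply a workable notion of optimality at an individual piecewise monotone function. Measured against it, an unknown template costs a constant factor in replicates at balanced extrema, and a factor of order $\sqrt{\log n}$ in the worst case. One honest joint confidence set attains both bounds.

The numerical constants in the procedure were chosen to keep the proofs short and are too conservative for direct use. We have not studied calibration by simulation, unknown or non-Gaussian noise, or optimality as the separation $\Delta$ tends to zero.

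## Supplementary Materials

### S.1 Preliminaries

We use three elementary facts. First, for nonnegative $a_p$, the Cauchy–Schwarz inequality gives
$$
2^l\Big(\sum_{p\ge l}2^{-p/2}a_p\Big)^2\le4\sum_{p\ge l}2^{-(p-l)/2}a_p^2 . \tag{S.1}
$$
Summed over $l\ge i$, the right side is at most $16\sum_{p\ge i}a_p^2$.

Second, the $\chi^2$ divergence from $N(\mu,I)$ of a mixture of laws $N(\mu+G,I)$ is $\mathbb E\exp\langle G,G'\rangle-1$, where $G'$ is an independent copy of $G$. Total variation is at most half the square root of this divergence.

Third, honesty extends to weakly monotone pieces. Suppose that $\phi$ is weakly monotone, in alternating directions, on the closed pieces of $[0,1]$ cut out by $0<t_1<\dots<t_M<1$. Then an honest interval for $b_k$ covers $t_k$ with probability at least $0.9$ under $\phi$. To see this, perturb the values of $\phi$ at $0$, at the design points and at $t_1,\dots,t_M$ so that all the inequalities become strict. Interpolate these values by a member of $\mathcal F_M$ with stationary points $t_1,\dots,t_M$. As the perturbation vanishes, the laws of the data converge in total variation.

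### S.2 Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* Each $|q_y^\bullet(B)-q_\theta^\bullet(B)|$ is at most $\max_{I,I'\in B}|\zeta(I)-\zeta(I')|$, whose square is at most $2\sum_{I\in B}\zeta(I)^2$. The triangle inequality gives the first claim.

Consider the $16|\pi|$ standard normal variables $\zeta(I)$ of a chain. They are independent within a level, and have correlation between $0$ and $2^{-|l-l'|/2}$ across levels $l\ne l'$. The row sums of their covariance matrix are therefore at most $1+32\sum_{d\ge1}2^{-d/2}<80$. Hence $\nu(\pi)$ is stochastically smaller than $160\chi^2_{16|\pi|}$. The second claim follows from $\mathbb P(\chi^2_d>2d+3x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1).

A block has at most $48<e^4$ possible successors in a chain. It therefore fails to be $x$-quiet with probability at most $\sum_{p\ge1}e^{4p}e^{-5p-x}\le e^{-x}$. ∎

*Proof of Lemma 2.* For $l\le J+2$, each of $[m,m+2^l]$ and $[m-2^l,m]$ contains at least $2^l$ integers. Unimodality gives $\max F(\pm2^l)\le h_{l-1}$. This proves (ii), since the additional points of annulus $0$ have values at most $h_0$. It also proves the second inequality in (i).

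The $2^{l+1}-1$ largest values in the window can be taken at consecutive indices, one of which is at distance less than one from $m$. These indices contain a cell $I$ of level $l$. This cell lies within $2^{l+1}$ of $m$, and $\theta_i\ge h_l$ on it. The interval $[m+4\cdot2^l,m+6\cdot2^l]$ contains a cell of $B_l$ to the right of $I$, on which $\theta_i\le F(2^{l+2})$. This proves the bound on $q^-_\theta$. The bound on $q_\theta^+$ is symmetric.

Put $a_p=\max q_\theta^\pm(B_p)$. By (i) and (ii), $2^po_p^2\le2a_{p-1}^2$ for $p\ge1$, and $o_0^2\le a_0^2$. Let $i$ attain the maximum in $V(l)$, and let $\pi$ run from $B_l$ to $B_{(i-1)_+}$. Then
$$
V(l)(l-i+1)\le9\{Q_\theta^+(\pi)+Q_\theta^-(\pi)\},\qquad|\pi|\le2(l-i+1),
$$
which gives (iii). ∎

*Proof of Lemma 3.* Rescaling $\sigma$, we may take $H=1$. Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi=1$ on $[-1/4,1/4]$ and $|\chi'|\le2$. In index units, define
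$$
\gamma_s(t)=t-s\,\chi\{(t-m)/R\}.
$$
Take $s$ uniform on the integers with $\eta R/8\le\pm s\le\eta R/4$, of which there are at least $\eta R/16$.

Each $\gamma_s$ corresponds to a member of $\Gamma_\eta$, preserves $(m-R,m+R)$, and is the identity outside this interval. It equals $t-s$ within distance one of $m+s$, so the warped maximum is at $m+s$. Moreover $|\gamma_s(i)-m|\ge|i-m-s|/2$. If $i$ is an integer and $|\gamma_s(i)-m|<1$, then $\gamma_s(i)$ is an integer.

Let $G_s$ be the warped mean vector minus $\theta^0$. It vanishes for $|i-m|\ge R$. Put $W_l=o_l+\dots+o_j$. Consecutive annuli intersect, so for $|i-m|<R$,
$$
|G_s(i)|\le W_{l(i,s)},\qquad l(i,s)=\max\{0,\lfloor\log_2(|i-m-s|/2)\rfloor\}.
$$
At most $2^{l+3}$ integers have $l(i,s)=l$. By (S.1) and the hypothesis on $V(j)$,
$$
\sum_{l=i}^j2^lW_l^2\le Cc_0(j-i+1)\qquad(0\le i\le j). \tag{S.2}
$$

For independent shifts $s,s'$, let $p=\max\{0,\lfloor\log_2(|s-s'|/4)\rfloor\}$. If $i$ is at least as close to $m+s$ as to $m+s'$, then $l(i,s')\ge\max\{l(i,s),p\}$. Treating the other indices symmetrically, we obtain
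$$
\langle G_s,G_{s'}\rangle\le16\sum_{l=0}^j2^lW_lW_{\max(l,p)}\le Cc_0(j-p+1).
$$
Here the terms with $l\ge p$ are bounded by (S.2). For $l<p$, (S.2) bounds the summand by $Cc_0\,2^{-(p-l)/2}\sqrt{(j-l+1)(j-p+1)}$, and these bounds sum to at most $Cc_0(j-p+1)$.

For integers $0\le t\le j$, the event $j-p\ge t$ forces $|s-s'|<2^{j-t+3}$, so it has probability at most $2^{7-t}/\eta$. The divergence $\mathbb E\exp(3\langle G_s,G_{s'}\rangle)-1$ is therefore at most $0.04$ once $c_0$ is small enough, depending only on $\eta$. ∎

### S.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix a root. Suppose that the reach of a tail $\pi'$ in Step 1 contains no stationary point. Then $Q^0_\theta(\pi')=0$, so $Q^0_{y^2}(\pi')\le\nu(\pi')$. Given $y^1$, there is at most one tail of each length. By Lemma 1, Step 1 adds a wrong interval with probability at most $\sum_{p\ge1}e^{-p-x_0}\le\alpha_0$.

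Call a rise *correct* if $\theta$ is not nonincreasing on it, and a fall correct if $\theta$ is not nondecreasing on it. The scan of an $x_1$-quiet block makes only correct reports. Conditioning on $y^1$ shows that Step 3 errs with probability at most $e^{6L-x_1}\le\alpha_0$.

For Step 4, condition on $y^1,y^2$, and let $Z_l=z_l-\mathbb Ez_l$. If a reported fall is incorrect, then $z_l\le Z_l$ throughout the sum in (2). There are at most $L^2$ variables $(Z_l)_+^2-1/2$. They are centered, have variance $5/4$, and are independent within each parity class of $l$.

If a sum over consecutive $l$ exceeds $t=7L/\sqrt{\alpha_0}$, then some partial sum in one parity class exceeds $t/4$ in absolute value. By Kolmogorov's inequality, this has probability at most $20L^2/t^2<\alpha_0/2$. The mirror test satisfies the same bound.

The hull of a correct rise and a correct fall contains a stationary point. Counting both signs of the data, the root adds a wrong interval with probability at most $5\alpha_0$. There are at most $n/2^j$ roots of level $j$, and $2^j\le n/16$. The values of $\alpha_0$ therefore sum to at most $\alpha/8$. ∎

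*Proof of Theorem 2.* Suppose that an estimator $\hat b$ achieves $r\ge1/n$ at variance $H\sigma^2$. Let $j\le J$ satisfy $2^j\ge8nr/\eta$, and suppose that $V(j)<c_0H$.

Lemma 3 then applies, with shifts of size at least $2nr$. The event $\hat b>b_k$ has probability at least $2/3$ under one mixture and at most $1/3$ under the other. But the two mixtures are within total variation $0.2$, a contradiction.

Thus $V(j)\ge c_0H$ for all such $j$, which gives $2^{j_k(c_0H)}\le16nr/\eta$. ∎

### S.4 Proof of Theorem 3

Fix $k$, take the root $B_J$, and put $x=\log(11M/\beta)$. Since $M\le1/\Delta$ and $2^J>n\Delta/128$, the quantity $1+x+x_0$ is at most a universal multiple of $\log\{1/(\alpha\beta\Delta)\}$.

*Balance gives two-sided evidence.* Let $a=\lceil\log_2\Lambda\rceil$ and $l\le J-a-1$. Balance and monotonicity give
$$
\min F(\pm2^{l+1})\ge\max F(\pm2^{l+a+1}).
$$
At most $2^{l+a+2}$ of the $\theta_i$ in the window exceed the right side, so that side is at least $h_{l+a+2}$. By Lemma 2,
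$$
o_l\le h_{l-1}-h_{l+a+2}\le\sum_{p=(l-1)_+}^{l+a+1}2^{-p/2}q_\theta^0(B_p).
$$
Consequently $e_l\le12\sum_pq_\theta^0(B_p)^2$, with $p$ in the same range.

Put $j_1=j_k(\lambda)+a+1$, which is less than $J$ when $c$ is small. Put $\lambda'=\lambda/\{12(a+3)^2\}$. Summing the last bound shows that every $B_j$ with $j_1\le j\le J$ starts a canonical chain $\pi^*$ satisfying
$$
Q^0_\theta(\pi^*)\ge\lambda'|\pi^*|. \tag{S.3}
$$
By concatenating such chains, we may arrange that $\pi^*$ ends at a level at most $j_1$.

*The selected chain carries true signal.* Call a block *central* if its span contains $m$. There are at most 16 central blocks at each level. With probability at least $1-10e^{-x}$, every central block of every level $j\in(j_1,J]$ is $(x+j-j_1)$-quiet for $y^1$. We work on this event.

Let $j$ be the lowest level above $j_1$ at which $\hat\pi$ has a central block. Such a level exists because the root is central. Let $\pi$ be the part of $\hat\pi$ below level $j$, possibly empty. Let $\pi^*$ be a chain from $B_{j-1}$ as in (S.3), so that $|\pi^*|\ge j-j_1\ge1$.

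Both $\pi$ and $\pi^*$ can follow the level-$j$ block of $\hat\pi$. Quietness of that block gives
$$
\nu(\pi^*)\le A(13|\pi^*|+x),\qquad\nu(\pi)\le A(6|\pi|+7|\pi^*|+x).
$$
The optimality of $\hat\pi$ gives
$$
Q^0_{y^1}(\pi)-24A|\pi|\ge Q^0_{y^1}(\pi^*)-24A|\pi^*|.
$$
By Lemma 1, $Q^0_\theta/2-\nu\le Q^0_y\le2Q^0_\theta+2\nu$. Combining these inequalities,
$$
2Q_\theta^0(\pi)\ge12A|\pi|+(\lambda'/2-51A)|\pi^*|-3Ax .
$$
When $C$ is large, it follows that $Q^0_\theta(\pi)\ge6A|\pi|+\lambda'/8$.

The blocks of $\pi$ above level $j_1$ lie in the window and are not central, so $q^0_\theta$ vanishes on them. Hence $\hat\pi$ has a tail $\pi'$, starting at level $j_1$, with
$$
Q_\theta^0(\pi')\ge6A|\pi'|+\lambda'/8 .
$$
This tail has a central block. Its reach therefore contains $m$, and has length less than $48\cdot2^{j_1}$.

*Confirmation.* Given $y^1$, with probability at least $1-e^{-x}$,
$$
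Q^0_{y^2}(\pi')\ge3A|\pi'|+\lambda'/16-A(|\pi'|+x)>A(2|\pi'|+x_0),
$$
provided $C$ is large. Step 1 then adds the reach of $\pi'$ to $\mathcal J$.

This happens for all $k$ with probability at least $1-11Me^{-x}=1-\beta$. The $M$ intervals are disjoint when $c$ is small, which proves the inclusion. The last assertion follows from Theorem 2. ∎

### S.5 Proof of Theorem 4

Constants in this proof may depend on $\alpha,\beta,\eta,\Delta$. Let $H=C_*\sqrt{\log n}$. No other constant in the argument depends on $C_*$, which we choose large at the end.

Fix $k$ and the root $B_J$. Put $r=2r_k^{\rm ci}(f,H\sigma^2)$ and $j_0=j_k(c_0H)$. Theorem 2 gives $2^{j_0}\le16nr/\eta$. Let $j_*$ be the least integer with $2^{j_*}\ge32nr/\eta$. Then $j_0<j_*\le J$ when $c$ is small. Since $1/n\le r_k\le c$, we may also assume that $n$ is large.

*What the oracle's success implies.* Let $a$ be the least integer with $2^a\ge16/\eta$. If $j_0\ge a$, define $F^0$ and $\theta^0$ by Lemma 3 with $j=j_0-1$. The lemma applies by the minimality of $j_0$. If $j_0<a$, put $F^0=F$ and $\theta^0=\theta$. In both cases, by Lemma 2(ii),
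$$
\theta^0_i\le h_{j_0-a}\ \text{ in the window},\qquad\theta_i^0=\theta_i\ \text{ for }|i-m|\ge2^{j_0}. \tag{S.4}
$$

Under each $f\circ\gamma$, the oracle's interval covers the truth and has length at most $r$ with probability at least $0.8$. Note that $2^{j_0}/8+nr<2^{j_*}$. Under $\theta^0$, the interval therefore excludes both points $m\pm2^{j_*}$ with probability at least $0.7$.

Put $w_0=\max F(\pm2^{j_*})$. Replace $F^0$ by $\min(F^0,w_0)$ on $[-2^{j_*},2^{j_*}]$, and call the new mean vector $\theta^1$. The new function is weakly piecewise monotone, with its $k$-th turning point at one of $m\pm2^{j_*}$. By Section S.1, the oracle covers that point with probability at least $0.9$ under $\theta^1$.

The laws corresponding to $\theta^0$ and $\theta^1$ thus differ by at least $0.6$ in total variation. This distance is at most $\{3/(2\pi H)\}^{1/2}\|\theta^0-\theta^1\|$. Hence
$$
\sum_{|i-m|<2^{j_*}}(\theta^0_i-w_0)_+^2\ge H/2. \tag{S.5}
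$$

*The list follows the stationary point.* With probability at least $1-2e^{-L}$, the blocks $B_J,B_{J-L},\dots$ are $x_1$-quiet for $y^1$, and all listed blocks are $x_1$-quiet for $y^2$. We work on this event. Put $\lambda_1=4A(6+6L+x_1)\le CL$.

Suppose that $B_j$ is quiet for the copy being used, and that a canonical chain $\pi'$ starts between levels $j-L$ and $j$. If $Q^\pm_\theta(\pi')>\lambda_1|\pi'|$, then by Lemma 1 the scan of $B_j$ reports the reach of $\pi'$ with the corresponding sign.

Let $j\in\{J,J-L,\dots\}$, and suppose that $B_j$ is listed and $j-L\ge j_0$. For large $C_*$ we have $V(j-L)\ge c_0H>36\lambda_1$. By Lemma 2(iii), the scan of $B_j$ in Step 2 reports the reach of $B_{j-L}$ as a rise or a fall.

Every correct rise in the window has its left endpoint below $m$, and every correct fall has its right endpoint above $m$. One anchor of this scan is therefore within $32\cdot2^{j-L}$ of $m$, so $B_{j-L}$ is listed. By induction we obtain the following statement.

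**(★)** If $j_0\le j\le J$ and a canonical chain $\pi'$ from $B_j$ has $Q^\pm_\theta(\pi')>\lambda_1|\pi'|$, then Step 3 keeps the reach of $B_j$ as a report of the corresponding sign.

*A fall is reported within $32\cdot2^{j_*}$ of $m$.* This is clear if Step 3 keeps the reach of some $B_j$, with $j_0\le j\le j_*$, as a fall. Suppose that it does not, and put $d_l=q^-_\theta(B_l)$. By (★),
$$
d_l^2\le\lambda_1\quad(j_0\le l\le j_*),\qquad\sum_{l=i}^{j_0}d_l^2\le\lambda_1(j_0-i+1)\quad(0\le i\le j_0).
$$
Let $w_1=F(2^{j_*+2})\le w_0$. Telescoping Lemma 2(i) gives $0\le h_l-w_1\le\sum_{p=l}^{j_*}2^{-p/2}d_p$ for $0\le l\le j_*$. Hence, by (S.1),
$$
\sum_{l=i}^{j_0}2^l(h_l-w_1)^2\le C\lambda_1(j_0-i+1)\qquad(0\le i\le j_0). \tag{S.6}
$$

We claim that $F(-2^{j_0+1})<w_1$. Otherwise, Lemma 2(ii) would give $o_l\le h_{l-1}-w_1$ for all $l\le j_0$. Then (S.6) would give $V(j_0)\le C\lambda_1$, contradicting $V(j_0)\ge c_0H$ for large $C_*$.

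Now split the sum in (S.5) into three parts.

- By (S.4) and (S.6), the indices with $|i-m|<2^{j_0+6}$ contribute at most $2^{j_0+7}(h_{j_0-a}-w_1)^2\le C\lambda_1$.
- By the claim, the indices with $i-m\le-2^{j_0+6}$ contribute nothing.
- The remaining indices contribute at most $\sum_{l=j_0+6}^{j_*-1}2^l\{F(2^l)-F(2^{j_*})\}^2$.

For large $C_*$, the third part is at least $H/4$. In particular its range is nonempty, and (S.1) yields
$$
\sum_{l=j_0+6}^{j_*-1}2^l\{F(2^l)-F(2^{l+1})\}^2\ge H/64. \tag{S.7}
$$

By Lemma 2(iii) and (★), Step 3 keeps the reach of $B_{j_0}$, necessarily as a rise. The anchor in Step 4 therefore satisfies $m-2^{j_0+5}\le\ell<m$. For $j_0+5\le l\le j_*-2$, the set $E_l$ lies in $[m,m+2^{l+1}]$, while $E_{l+3}$ lies in the window to the right of $m+2^{l+2}$. Given $y^1,y^2$, the mean of $z_l$ thus satisfies
$$
\tau_l\ge2^{(l-1)/2}\{F(2^{l+1})-F(2^{l+2})\}\ge0 .
$$
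By (S.7), the sum $T=\sum_l\tau_l^2$ over this range is at least $H/256$.

For standard normal $Z$ and $\tau\ge0$, we have $(Z+\tau)_+^2\ge Z_+^2+\tau^2\mathbf 1\{Z\ge0\}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\{(Z+\tau)_+^2\}\le4(1+\tau^2)$. Over our range of $l$, the sum in (2) therefore has mean at least $T/2$ and variance at most $8(L^2+T)$. For large $C_*$, Chebyshev's inequality shows that it exceeds $7L/\sqrt{\alpha_0}$ with probability at least $1-\beta/(4M)$. The resulting fall lies within $32\cdot2^{j_*}$ of $m$.

*Conclusion.* The mirror argument produces a rise in the same neighborhood. Except with probability $2e^{-L}+\beta/(2M)\le\beta/M$, the family $\mathcal J$ thus contains an interval lying within $32\cdot2^{j_*}\le Cnr$ of $m$. For small $c$ these intervals are disjoint for different $k$, and a union bound completes the proof. ∎

### S.6 Proof of Theorem 5

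By scaling, take $\sigma=1$. Put $i_0=\lfloor n/2\rfloor$ and $w_l=64^l$. Let $s$ be the largest integer for which $K=200s^2$ satisfies $w_K\le\sqrt n/5$. Then $s\asymp\sqrt{\log n}$.

Put $q=100s$. Form a random set $S$ by choosing, independently and uniformly, one level from each of the groups $\{(2g-2)q+1,\dots,(2g-1)q\}$, $g=1,\dots,s$. Define
$$
\mu^S=\mu^\emptyset+\sum_{l\in S}v_l,\qquad\mu^\emptyset_i=n\mathbf 1\{i>i_0\},\qquad v_l(i)=w_l^{-1/2}\mathbf 1\{i_0<i\le i_0+w_l\}.
$$
Choose $f_S\in\mathcal F_1(1/3)$ with its maximum at $(i_0+1)/n$, such that $|f_S(i/n)-\mu_i^S|\le n^{-2}$ for $0\le i\le n$.

*Every honest interval is long at some $f_S$.* We have $\langle v_l,v_{l'}\rangle=8^{-|l-l'|}$. For independent uniform $l,l'$ in one group, $\mathbb E\exp(8^{-|l-l'|})\le1+3/q$. Pairs from different groups contribute at most $s^28^{-q}$ in total. The $\chi^2$ divergence of the mixture over $S$ from the law with mean $\mu^\emptyset$ is therefore at most $e^{0.03+o(1)}-1$. For large $n$, the mixture of the laws under the $f_S$ is within total variation $0.1$ of that law.

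The vector $\mu^\emptyset$ comes from a nondecreasing function that is constant on $[0.55,1]$. By Section S.1, an honest interval contains both $0.6$ and $0.9$ with probability at least $0.8$ under $\mu^\emptyset$. It therefore does so with probability at least $0.7$ under some $f_S$.

*An oracle that knows $S$ succeeds.* Let the noise standard deviation be $\sigma_0=\sqrt s/50$. Split the data into two independent copies, each with the same mean and variance $2\sigma_0^2$. Let $\hat\imath$ be the first index at which the first copy exceeds $n/2$. From the second copy $\tilde Y$, form
$$
T_1=\tilde Y_{\hat\imath+2}-\tilde Y_{\hat\imath-3},\qquad T_2=\frac1{4\sqrt s}\sum_{l\in S}\sqrt{w_l}\,D_l .
$$
Here $D_l$ is the average of $\tilde Y$ over $\hat\imath+(w_l/8,w_l/4]$ minus its average over $\hat\imath+(3w_l,25w_l/8]$. These index sets are disjoint, so $T_2$ has conditional standard deviation $\sqrt2\sigma_0$.

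If both statistics are defined and each exceeds twice its conditional standard deviation, output $[\hat\imath-3,\hat\imath+4w_K]/n$. This interval has length at most $n^{-1/2}$. Otherwise output $[0,1]$.

If the short interval misses the stationary point, then the regression function is monotone on it, and one of the two statistics has nonpositive conditional mean. The probability of noncoverage is thus below $0.03$, so the interval is honest.

Now let the truth be $f_S\circ\gamma$, where $1/2\le\gamma'\le3/2$, and put $z=n\gamma^{-1}(i_0/n)$. With probability $1-o(1)$, uniformly in $S$ and $\gamma$, we have $z<\hat\imath<z+3$. On this event both statistics are defined, and $T_1$ has mean at least $n-1$.

In index units, $\gamma$ maps the first index set of $D_l$ into $[i_0+1,i_0+w_l]$, and the second to the right of $i_0+w_l+1$. Hence $D_l$ has mean at least $w_l^{-1/2}/2$. The mean of $T_2$ is then at least $\sqrt s/8$, which exceeds four standard deviations.

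For large $n$, the short interval is therefore returned with probability at least $0.9$. Thus $r_1^{\rm ci}(f_S,s/2500)\le n^{-1/2}$. Since an oracle may add noise to its data, the same bound holds at every smaller variance. As $s\asymp\sqrt{\log n}$, the theorem follows. ∎
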